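# ON THE MINIMAX RATE OF ESTIMATION FOR NOISY MARKOV FIELDS OF UNCERTAIN RANGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary Markov random field on $\mathbb Z^d$, with an unknown translation invariant interaction of range at most $L$, is observed on $n$ pixels, each flipped independently with an unknown probability. Let the interaction vary in a compact set containing no Bernoulli interaction, and the flip probability in a nondegenerate compact subinterval of $[0,\frac12)$. We show that both can be estimated uniformly at the rate $n^{-1/(4L-2)}$, with or without phase transition. No estimator has a better uniform rate if the set contains a neighborhood of some interaction of range one, which for $d\ge2$ is assumed to satisfy Dobrushin's condition. The lower bound comes from pairs of fields of range at most $L$ which noise of strength $t$ carries into one another up to an error $O(t^{2L-1})$.

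## 1. Introduction

Consider a black and white image drawn from a Markov random field, and suppose that each pixel is reported wrongly with probability $\varepsilon$. The problem is to recover $\varepsilon$ and the interaction from $n$ pixels of one noisy image. We ask how accurately this can be done. The present section is informal, and precise statements are in Section 2.

Frigessi and Piccioni (1990) treated the planar Ising model by moments, and Comets and Gidas (1992) studied the consistency of maximum likelihood. Barsky and Gandolfi (1995) proposed a general method which avoids simulation. They undo a trial amount of noise in the observed pattern frequencies, and solve a polynomial equation expressing the Markov property. Their consistency theorem assumes that the true noise level is a simple root and the smallest one. They verified this for nearest-neighbor chains, conjectured that suitable equations exist in general, and named chains of longer range as a test case. Unknown noise levels have also been studied on finite trees, by Katiyar, Basu, Shah and Caramanis (2021).

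A simple root turns an error of order $n^{-1/2}$ in the frequencies into an error of the same order in $\varepsilon$. We show that this accuracy is out of reach of every method when only an upper bound $L\ge2$ on the range is known. Around any chain of range one, and around any field of range one satisfying Dobrushin's condition, the minimax rate is exactly
$$n^{-1/(4L-2)}.$$
It is $n^{-1/6}$ for $L=2$ and $n^{-1/10}$ for $L=3$. This happens although the model is finite dimensional, identifiable and bounded away from independence. A minimum distance version of the Barsky–Gandolfi procedure attains the rate on every compact set of non-Bernoulli interactions.

The closest result known to us concerns mixtures. Heinrich and Kahn (2018), correcting Chen (1995), found the minimax rate $n^{-1/(4m-2)}$ for mixtures with at most $m$ components. From them we take the idea that both hypotheses in the lower bound must move with $n$. Their pairs are built by matching moments, whereas here one has to cancel the many-body interactions which the noise creates. Locality properties of small noise expansions were used for a different purpose by Zuk, Domany, Kanter and Aizenman (2006).

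A Gaussian calculation suggests the exponent. White noise of variance $t$ turns the spectral density $1/F$ into $1/F'$ when $(1+tF)(1-tF')=1$. The polynomial of Butterworth (1930), suitably scaled, has degree $L$ and satisfies $B(z)=1+z+\cdots$ and $B(z)B(-z)=1+O(z^{2L})$. If $F_0$ has range one, the choice $1+tF=B(tF_0)$, $1-tF'=B(-tF_0)$ therefore leaves an error $O(t^{2L-1})$.

For binary fields there is no such reduction to one variable, and the terms to be cancelled far outnumber the parameters. We introduce a second formal variable, and define the interaction by interpolation on equally spaced lines through the origin. The interpolants turn out to vanish on more lines than were prescribed, in a way reminiscent of the extra vanishing theorem of Knop (1997). The reason is a lifting property of banded matrices with banded inverses (Lemma 3). The duality of difference equations in Morier-Genoud, Ovsienko, Schwartz and Tabachnikov (2014) was a guide to this property, although we do not use their results.

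The construction occupies Section 3. The two statistical bounds are proved in Sections 4 and 5. Section 6 writes out the simplest case.

## 2. Definitions and the main results

*The field.* For finite $A\subset\mathbb Z^d$ let $\chi_A=\prod_{i\in A}x_i$, where $x_i=\pm1$. We write $\hat f(A)$ for the coefficient of $\chi_A$ in $f$. The *range* of $f$ is the largest diameter, in the maximum norm $|\cdot|$, of a set $A$ with $\hat f(A)\ne0$.

An *interaction* is a formal sum $H=\sum_{A\neq\emptyset}\hat H(A)\chi_A$ with real, translation invariant coefficients. Those of range at most $L$ form a finite dimensional space $\mathscr I_L$, on which we fix a norm. Range zero means that the field is Bernoulli.

Let $\tau_A$ be the operator which reverses the pixels in $A$, and put
$$\Delta_A=\tau_A-1,\qquad r_A=e^{\Delta_AH}.$$
We abbreviate $\{i\}$ to $i$. A *Markov random field* for $H$ is a probability measure under which, given all other pixels, the odds of $-x_i$ against $x_i$ are $r_i(x)$. Let $\pi(x)$ be the conditional probability that $x_0=1$. *Dobrushin's condition* is $\sum_j\|\Delta_j\pi\|<1$. Norms of functions are supremum norms, and pixels are ordered lexicographically.

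*The noise.* Write $\varepsilon=(1-e^{-2t})/2$. On a finite set of pixels, flipping each one independently with probability $\varepsilon$ acts on probability vectors by
$$T_t=\prod_i e^{t(\tau_i-1)}.$$
These operators form a group indexed by $t\in\mathbb R$. Both of our bounds rest on the operator
$$J_{t,H}f=e^{-H}\,T_{-t}\big(f\,T_te^H\big).$$
Its inverse is conditional expectation given the noisy image.

**Lemma 1.** *Let $H$ be a function of finitely many pixels, and put $\kappa=\cosh2t$, $\sigma=\sinh 2t$. Then*
$$J_{t,H}\chi_S=\chi_S\sum_{A\subseteq S}\kappa^{|S\setminus A|}\sigma^{|A|}r_A. \tag{2.1}$$
*If $e^{H'}=T_te^H$, then $J_{t,H}^{-1}=J_{-t,H'}$.*

*Proof.* Multiplication by $x_i$ anticommutes with $\tau_i$. Hence
$$T_{-t}\,\chi_S\,T_t=\chi_S\prod_{i\in S}(\kappa+\sigma\tau_i), \tag{2.2}$$
which gives (2.1). The last assertion follows from the definition. $\square$

For an interaction on $\mathbb Z^d$, we take (2.1) as the definition of $J_{t,H}$ on local functions.

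*The estimator.* Fix a compact set $\Theta\subset\mathscr I_L$ and numbers $0\le\varepsilon_1<\varepsilon_2<\frac12$. Let $W=[-3L,3L]^d\cap\mathbb Z^d$. For a real function $M$ on $\{-1,1\}^W$, put
$$\delta(M,H)=\max_{|i|\le2L}\|\tau_iM-r_iM\|.$$
This vanishes when $M$ is the marginal of a Markov random field for $H$.

The noisy image is observed in a cube $\Lambda$ of $n$ pixels. Let $M_\Lambda$ be the empirical distribution of its patterns on the translates of $W$ inside $\Lambda$. Our estimator is a measurable minimizer of
$$\delta(T_{-t}M_\Lambda,H)\qquad\text{over } H\in\Theta,\ \varepsilon\in[\varepsilon_1,\varepsilon_2]. \tag{2.3}$$
The *maximal risk* of an estimator of $\varepsilon$, or of $H$, is the supremum of its expected absolute error. The supremum is over $H\in\Theta$, all Markov random fields for $H$, and $\varepsilon\in[\varepsilon_1,\varepsilon_2]$.

**Minimax theorem.** *Let $\ell,m\ge1$ be integers and $L=m\ell$. Let $\Theta\subset\mathscr I_L$ be compact, and suppose that all its members have range at least $\ell$. There are constants $c,C>0$ such that the following hold for all large $n$.*

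*(i) The estimators (2.3) of $\varepsilon$ and of $H$ have maximal risk at most $Cn^{-1/(4m-2)}$.*

*(ii) Suppose that the interior of $\Theta$ in $\mathscr I_L$ contains an interaction $H_0$ of range $\ell$. If $d\ge2$, suppose also that $H_0$ satisfies Dobrushin's condition. Then every estimator of $\varepsilon$, and every estimator of $H$, has maximal risk at least $cn^{-1/(4m-2)}$.*

The case $\ell=1$ is the one described in the Introduction. The case $m=1$ gives the rate $n^{-1/2}$ when the range is known exactly. Part (ii) is derived from the following construction, which needs no mixing assumption.

**Contact theorem.** *Let $\ell,m\ge1$ and $H_0\in\mathscr I_\ell$. There are polynomial curves $H(t)$ and $H'(t)$ in $\mathscr I_{m\ell}$, with $H(0)=H'(0)=H_0$, such that*
$$\big\|\Delta_i\big(\log T_te^{H(t)}-H'(t)\big)\big\|\le Ct^{2m-1} \tag{2.4}$$
*for $0\le t\le t_1$ and every pixel $i$ of every sufficiently large torus. The constants $C$ and $t_1>0$ do not depend on the torus.*

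## 3. Construction of the pairs

Three lemmas precede the proof of the contact theorem. The first two are algebraic.

Let $q\ne0$ be a complex number which is not a root of unity. Let $\mathscr O=\mathbb C[[\alpha,\beta]]$, with maximal ideal $\mathfrak m$. Denote by $\Gamma_j$ the line $\alpha=q^j\beta$, and put
$$\Pi_k=\prod_{|j|\le k}(\alpha-q^j\beta).$$
On $\mathscr O[[s]]$ define $\mathscr O$-linear maps by
$$Df=\frac{f(qs)-f(s)}s,\qquad \langle s^k\rangle=\frac{\alpha^{k+1}-\beta^{k+1}}{q^{k+1}-1}.$$
Thus $\langle Df\rangle=f(\alpha)-f(\beta)$. Up to normalization, $\langle\cdot\rangle$ is Jackson's integral, and the next lemma describes the classical big $q$-Legendre polynomials [see Koekoek, Lesky and Swarttouw (2010)].

**Lemma 2.** *There are polynomials $p_k$, homogeneous of degree $k$ in $(\alpha,\beta,s)$ and monic of degree $k$ in $s$, such that $\langle p_jp_k\rangle=0$ for $j\ne k$ and $\langle p_k^2\rangle$ is a nonzero constant multiple of $\Pi_k$.*

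*Proof.* Let $F=\prod_{j=0}^{k-1}(s-q^j\alpha)(s-q^j\beta)$, and let $p_k$ be the monic multiple of $D^kF$. For $i<k$, the polynomial $D^iF$ vanishes at $s=\alpha$ and $s=\beta$. Any $f$ which vanishes at these points satisfies
$$q^i\langle s^iDf\rangle=-(q^i-1)\langle s^{i-1}f\rangle,$$
where the right side is zero for $i=0$. Hence $\langle s^ip_k\rangle=0$ for $i<k$, and $\langle p_k^2\rangle$ is a nonzero multiple of $\langle F\rangle$.

The form $\langle F\rangle$ has degree $2k+1$ and is antisymmetric in $\alpha,\beta$. On $\Gamma_j$, $j\ge0$, it equals $\sum_{i=0}^{j-1}q^i\beta F(q^i\beta)$. This is zero for $j\le k$ and nonzero for $j=k+1$. So $\langle F\rangle$ is a nonzero multiple of $\Pi_k$. $\square$

Now consider finite square matrices over $\mathscr O$, divided into blocks indexed by consecutive integers. The blocks may have different sizes. Call $J$ *$j$-banded* if $J_{ab}=0$ whenever $b-a>j$; nothing is required below the diagonal.

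A matrix $J\equiv I\pmod{\mathfrak m}$ is *admissible* if, for every $j\ge0$,
$$J\text{ is $j$-banded on }\Gamma_j\qquad\text{and}\qquad J^{-1}\text{ is $j$-banded on }\Gamma_{-j}.$$
It is *admissible to order $N$* if these conditions hold up to terms of degree at least $N$.

**Lemma 3.** *A matrix which is admissible to order $N$ is congruent modulo $\mathfrak m^N$ to an admissible matrix.*

*Proof.* By Gaussian elimination $J=PB$, where $P$ is block upper triangular with identity diagonal blocks, $B$ is block lower triangular, and both are congruent to $I$. Multiplication by $B^{\pm1}$ on either side preserves bandedness. It therefore suffices to treat $P$.

*Step 1: a recursion.* Let $b=a+1+k$ with $k\ge0$. Then $(P^{-1})_{ab}=R_{ab}-P_{ab}$, where $R_{ab}$ is a polynomial in the blocks $P_{a'b'}$ with $[a',b']\subsetneq[a,b]$. Admissibility at $(a,b)$ means
$$P_{ab}=0\ \text{ on }\Gamma_0,\dots,\Gamma_k,\qquad P_{ab}=R_{ab}\ \text{ on }\Gamma_0,\dots,\Gamma_{-k}. \tag{3.1}$$
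This is a linear system for $P_{ab}$, which splits entry by entry and degree by degree. Two solutions differ by a multiple of $\Pi_k$.

In each degree, choose a linear map of the right side which gives a solution whenever one exists. Call the resulting entrywise map $\mathrm{sol}_k$. Given arbitrary blocks $f_{ab}$ over $\mathscr O$, define $P(f)$ recursively by
$$P_{ab}=\mathrm{sol}_k(R_{ab})+\Pi_kf_{ab}.$$
If $P$ is admissible to order $N$, we can choose the $f_{ab}$ successively so that $P(f)\equiv P\pmod{\mathfrak m^N}$. It remains to show that *every* $P(f)$ is admissible.

Padding the $f_{ab}$ with zeros, we may assume that all blocks have the same size. We may also assume that each $f_{a,a+1}$ has an invertible constant term. Indeed, replacing it by $f_{a,a+1}+\lambda I$ achieves this for all but finitely many $\lambda$, and each Taylor coefficient of (3.1) is a polynomial equation in $\lambda$.

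*Step 2: a supply of admissible matrices.* Let $E$ be a matrix over $\mathscr O[[s]]$ whose only nonzero blocks are $e_a=E_{a,a+1}$. Since $q$ is not a root of unity, the equation $DG=EG$ has a unique solution with $G(0)=I$. Put
$$\Phi(s)=G(s)G(\beta)^{-1},\qquad P^E=\Phi(\alpha).$$
We have $G(qs)=(I+sE(s))G(s)$. Thus $G(q^js)G(s)^{-1}$ is a product of $j$ matrices which are $1$-banded, and it is $j$-banded. Taking $s=\beta$ and $s=\alpha$ shows that $P^E$ is admissible.

Since $D\Phi=E\Phi$,
$$P^E_{ab}=\langle e_a\Phi_{a+1,b}\rangle\qquad(b>a). \tag{3.2}$$
The block $\Phi_{a+1,b}$ involves only $e_{a+1},\dots,e_{b-1}$. Write $e_a^0$ for the constant term of $e_a$. At $\alpha=\beta=0$,
$$\Phi_{a+1,a+1+j}=\frac{e^0_{a+1}\cdots e^0_{a+j}}{(q-1)\cdots(q^j-1)}\,s^j+O(s^{j+1}). \tag{3.3}$$

*Step 3: choosing $E$ so that $P^E=P(f)$.* We proceed upward through the rows, and from left to right in each row. Suppose that the two matrices agree below row $a$, and in row $a$ to the left of $b=a+1+k$. They then have the same $R_{ab}$. Since $P^E$ is admissible, (3.1) is solvable, so $P(f)_{ab}$ solves it. Therefore
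$$P(f)_{ab}-P^E_{ab}=\Pi_kw$$
for some block $w$ over $\mathscr O$.

For $a'>a$ we have $\langle e_{a'}\rangle=(\alpha-\beta)f_{a',a'+1}$, so $e^0_{a'}$ is invertible. Expand, degree by degree,
$$\Phi_{a+1,a+1+j}=\sum_ip_iC_{ij},$$
with blocks $C_{ij}$ over $\mathscr O$. By (3.3), the matrix $C=(C_{ij})_{0\le i,j\le k}$ is block triangular modulo $\mathfrak m$, with invertible diagonal blocks. Hence it is invertible over $\mathscr O$.

Let $(w_0,\dots,w_k)=(0,\dots,0,w)C^{-1}$, and add to $e_a$ the block
$$\sum_{i=0}^kw_i\,\frac{\Pi_k}{\langle p_i^2\rangle}\,p_i.$$
The quotients belong to $\mathscr O$ by Lemma 2. By (3.2) and orthogonality, this adds $\Pi_kw$ to $P^E_{ab}$. It changes neither the earlier blocks of row $a$ nor the lower rows. After finitely many steps $P^E=P(f)$, so $P(f)$ is admissible. $\square$

We now define the interactions. For the moment, let $H_0$ be a real function of range at most $\ell$ on a finite set of pixels. Take real coordinates $(u,t)$ and an angle $\varphi$, and set
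$$\alpha=u+\mathrm it,\qquad\beta=u-\mathrm it,\qquad q=e^{2\mathrm i\varphi}.$$
Then $\Gamma_j$ is the line with direction $(\cos j\varphi,\sin j\varphi)$. In particular, $\Gamma_0=\{t=0\}$.

We look for formal series
$$H=\sum_{k\ge0}H_k,\qquad H'=\log T_te^H=\sum_{k\ge0}H_k',$$
whose $k$th terms are forms of degree $k$ in $(u,t)$ with functions of the pixels as coefficients. The difference $H_k'-H_k$ depends only on $H_0,\dots,H_{k-1}$.

Let $\mathscr L_k$ consist of the first $k+1$ terms of the sequence $1,-1,2,-2,\dots$. For $k\ge1$ we require
$$H_k=0\text{ on }\Gamma_j\quad(j\in\mathscr L_k,\ j>0),\qquad H_k'=0\text{ on }\Gamma_j\quad(j\in\mathscr L_k,\ j<0). \tag{3.4}$$
A form of degree $k$ can be prescribed freely, and is determined, on $k+1$ distinct lines. So (3.4) defines real forms $H_k$ for as long as the lines involved are distinct.

**Lemma 4.** *Let $\varphi/\pi$ be irrational. For all $k\ge0$ and $j\ge1$, the restrictions of $H_k$ to $\Gamma_j$ and of $H'_k$ to $\Gamma_{-j}$ have range at most $j\ell$.*

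*Proof.* We use induction on $k$, the case $k=0$ being clear. Fix $A$ with $p\ell<\operatorname{diam}A\le(p+1)\ell$, where $p\ge1$. We must show that
$$\hat H_k(A)=0\text{ on }\Gamma_j,\qquad\hat H'_k(A)=0\text{ on }\Gamma_{-j}\qquad(1\le j\le p). \tag{3.5}$$
If $2p\le k+1$, this is part of (3.4). We may therefore assume that $\mathscr L_k\subseteq\{\pm1,\dots,\pm p\}$.

Choose the origin and the axes so that $0\in A$ and some pixel of $A$ has first coordinate less than $-p\ell$. Let $\mathscr F_a$ be the algebra of functions of the pixels with first coordinate at least $a\ell$. Put $\chi_S$ in block $a$ if $\chi_S\in\mathscr F_a\setminus\mathscr F_{a+1}$, and put the constants in a last block. An operator is then $j$-banded when it maps $\mathscr F_a$ into $\mathscr F_{a-j}$ for each block index $a$. By (2.1), $J_{\pm t,G}$ is $j$-banded whenever $G$ has range at most $j\ell$.

Let $J=J_{t,H}$, and let $H_{<k}$, $H'_{<k}$ be the truncated series. By Lemma 1, modulo $\mathfrak m^{k+2}$,
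$$J\equiv J_{t,H_{<k}}+\mathscr D(H_k),\qquad J^{-1}\equiv J_{-t,H'_{<k}}-\mathscr D(H_k'), \tag{3.6}$$
where
$$\mathscr D(h)\chi_S=2t\chi_S\sum_{i\in S}e^{\Delta_iH_0}\Delta_ih.$$
Also $J=I$ on $\Gamma_0$. The induction hypothesis thus shows that $J$ is admissible to order $k+1$.

Lemma 3 gives an admissible $\tilde J$ and a matrix $K$ of forms of degree $k+1$ such that
$$J\equiv\tilde J+K,\qquad J^{-1}\equiv\tilde J^{-1}-K\pmod{\mathfrak m^{k+2}}.$$
Compare this with (3.6). For every $j\ge0$, the matrix $K-\mathscr D(H_k)$ is $j$-banded on $\Gamma_j$, and $K-\mathscr D(H_k')$ is $j$-banded on $\Gamma_{-j}$.

Let $\Psi(f)$ be the coefficient of $\chi_A$ in $x_0e^{-\Delta_0H_0}f$. Since $x_0e^{-\Delta_0H_0}\in\mathscr F_{-1}$, the functional $\Psi$ vanishes on $\mathscr F_{-p}$. Moreover,
$$\Psi(\mathscr D(h)x_0)=-4t\,\hat h(A).$$
The case $j=0$ shows that $\Psi(Kx_0)=-4t\omega$ for a form $\omega$ of degree $k$. The cases $1\le j\le p$ give
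$$\omega=\hat H_k(A)\text{ on }\Gamma_j,\qquad\omega=\hat H_k'(A)\text{ on }\Gamma_{-j}.$$
By (3.4), $\omega$ vanishes on $k+1$ distinct lines. Hence $\omega=0$, and (3.5) follows. $\square$

*Proof of the contact theorem.* For $k\le2m-2$ we have $\mathscr L_k\subseteq\{-(m-1),\dots,m\}$. The corresponding lines are distinct for $0<\varphi\le\pi/(2m)$, so $H_k$ and $H'_k$ depend continuously on $\varphi$ in this interval. The conclusion of Lemma 4 therefore persists, for these $k$, at $\varphi=\pi/(2m)$.

At this angle $\Gamma_m$ and $\Gamma_{-m}$ are the same line, namely $u=0$. Consequently both
$$H(t)=\sum_{k\le2m-2}H_k(0,t)\qquad\text{and}\qquad H'(t)=\sum_{k\le2m-2}H'_k(0,t)$$
have range at most $m\ell$. Moreover, $H'(t)$ is the Taylor polynomial of degree $2m-2$ of $\log T_te^{H(t)}$.

The construction is local. Indeed, $G=\log T_se^H$ solves
$$\partial_sG=\sum_i(e^{\Delta_iG}-1), \tag{3.7}$$
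and the interpolation (3.4) treats each $\chi_A$ separately. By induction, $H_k$ and $H'_k$ have range bounded in terms of $k$ and $\ell$. Their coefficients at a nonempty set $A$ are obtained, by a rule commuting with translations, from those of $H_0$ within a bounded distance of $A$. The same rule applies on $\mathbb Z^d$, deep inside a large box, and on a large torus. Discarding constants, we obtain curves in $\mathscr I_{m\ell}$ for which the function in (2.4) vanishes to order $2m-1$ at $t=0$.

It remains to bound this function uniformly for small complex $t$. Up to a factor independent of the configuration,
$$T_te^{H(t)}=e^{H(t)}Z,\qquad Z=\sum_A(\tanh t)^{|A|}e^{\Delta_AH(t)}.$$
Join pixels at distance at most $m\ell$. Each summand factors over the components of $A$. Thus $Z$ is a polymer partition function on a graph of bounded degree, with activities at most $(C|t|)^{|A|}$.

By the theorem of Kotecký and Preiss (1986), there is a complex disc, independent of the torus and the configuration, on which $\log Z$ is an absolutely convergent sum of analytic cluster terms. The clusters containing any given pixel have uniformly bounded total absolute weight. Reversing $x_i$ affects only clusters within distance $m\ell$ of $i$. So $\Delta_i\log Z$ is uniformly bounded on the disc, and Cauchy's estimates give (2.4). $\square$

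## 4. The lower bound

We first convert (2.4) into a bound on relative entropy, by a form of the comparison argument of Dobrushin (1970).

**Lemma 5.** *Suppose that $d=1$ or that $H_0$ satisfies Dobrushin's condition. Let $H'$ lie in a small neighborhood of $H_0$ in $\mathscr I_L$. On a large torus, let $\mu\propto e^{H'}$ and $\nu\propto e^{H'+U}$, where $\|\Delta_iU\|\le\eta$ for all $i$. Then the marginals on any set $\Lambda$ satisfy*
$$\mathrm{KL}(\nu_\Lambda\,|\,\mu_\Lambda)\le C|\Lambda|\eta^2,$$
*where $C$ depends only on $H_0$, $L$ and $d$.*

*Proof.* Condition both measures on the same colors in an arbitrary set of pixels, which we call frozen. We claim that the conditional laws of any other pixel differ by at most $C\eta$. The conditional probabilities under $\mu$ are bounded away from $0$ and $1$, so the lemma then follows from the chain rule.

Run coupled heat bath dynamics for the two conditioned measures. A stationary law of the joint chain is a coupling of them. Let $p$ be the largest probability, under this law, of a disagreement at one pixel. Under Dobrushin's condition, optimally coupled updates of single pixels give $p\le\eta+\gamma p$, with $\gamma<1$ uniform near $H_0$. The claim follows in this case.

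For $d=1$, update instead the unfrozen pixels of a uniformly chosen interval of length $b$. With equal boundary conditions, the two update laws are within $b\eta$ in total variation. Now take two boundary conditions for $\mu$ which differ on one side only. Read from that side, the two laws are Markov chains of order $L$ with the same transition probabilities, bounded below at unfrozen pixels. They can be coupled to disagree at distance $k$ from that side with probability at most $Ce^{-ck}$.

Compose these couplings. The boundary conditions on a given side differ with probability at most $Lp$. Summing over the $b$ intervals which contain a given pixel, stationarity gives $bp\le b^2\eta+C'p$, with $C'$ independent of $b$. Take $b>2C'$. $\square$

*Proof of part (ii) of the minimax theorem.* For small $t$, both $H(t)$ and $H'(t)$ lie in $\Theta$. Apply Lemma 5 with $U=\log T_te^{H(t)}-H'(t)$, and let the torus grow along a subsequence. We obtain stationary Markov random fields $\mu$ for $H(t)$ and $\mu'$ for $H'(t)$ with
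$$\mathrm{KL}(T_t\mu_\Lambda\,|\,\mu'_\Lambda)\le Cnt^{4m-2}. \tag{4.1}$$
Let $t_0$ correspond to $\varepsilon_1$. Further noise cannot increase relative entropy, so the same bound holds for $T_{t_0+t}\mu_\Lambda$ and $T_{t_0}\mu'_\Lambda$. Both are laws of the data in our model.

Take $t=c_0n^{-1/(4m-2)}$ with $c_0$ small. By Pinsker's inequality, the two laws are within $\frac12$ in total variation. By Le Cam's two-point argument, any estimator then has expected error at least a quarter of the distance between the parameters, under one of the two laws. The noise levels differ by at least $ct$, which proves the bound for $\varepsilon$.

For the interaction, first let $m\ge2$. By (3.7),
$$H'(t)-H(t)=tR+O(t^2),\qquad R=\sum_ie^{\Delta_iH_0}\ \text{ modulo constants}.$$
It suffices to show that $R\ne0$. Let $v>0$ be the largest pixel with $\Delta_0\Delta_vH_0\ne0$. Only the term $i=0$ of $R$ can depend on both $x_v$ and $x_{-v}$, so
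$$\Delta_{-v}\Delta_vR=e^{\Delta_0H_0}\big(e^{\Delta_0\Delta_vH_0}-1\big)\big(e^{\Delta_0\Delta_{-v}H_0}-1\big).$$
Whether the second factor vanishes depends only on pixels greater than $0$. Whether the third vanishes depends only on pixels less than $0$. Neither vanishes identically, so $R\ne0$.

If $m=1$, apply Lemma 5 instead to two interactions at distance $c_0n^{-1/2}$, with the same noise. $\square$

## 5. The upper bound

Throughout this section $\Theta$ is as in the minimax theorem, and $t$ ranges over a fixed interval $[0,\bar t\,]$. If noise carried $H$ exactly to $H'$, then $J_{t,H}J_{-t,H'}$ would be the identity. The first lemma bounds the discrepancy from below.

**Lemma 6.** *There is $c>0$ such that, for all $H,H'\in\Theta$,*
$$\|J_{t,H}J_{-t,H'}x_0-x_0\|\ge ct^{2m}.$$

*Proof.* Write $J=J_{t,H}$ and
$$g=J_{-t,H'}x_0=x_0\big(\kappa-\sigma e^{\Delta_0H'}\big).$$
By (2.1),
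$$Jg=\sum_S\sum_{A\subseteq S}\hat g(S)\chi_S\,\kappa^{|S\setminus A|}\sigma^{|A|}r_A. \tag{5.1}$$
If the lemma fails, there is a convergent sequence of triples $(t,H,H')$, with $t>0$, along which $t^{-2m}\|Jg-x_0\|\to0$.

*Case 1: the limit of $t$ is positive.* At the limit $Jg=x_0$. Since $H'$ is not Bernoulli, the least pixel $i$ on which $g$ depends satisfies $i<0$. Write $g=g_0+x_ig_1$, where $g_0$ and $g_1\ne0$ depend only on pixels greater than $i$.

Let $v>0$ be the largest pixel with $\Delta_0\Delta_vH\ne0$, and put $z=i-v$. Then $\Delta_zH$ depends only on pixels at most $i$. So only terms with $i\in A$ contribute to $\Delta_zJg$, and
$$0=\Delta_zJg=\sigma x_i\big(e^{\Delta_z\Delta_iH}-1\big)\,r_i\,\tau_iJg_1.$$
Hence there is a coloring of the pixels at most $i$ for which $Jg_1$ vanishes whatever the other colors are. But $Jg_1=e^{-H}T_{-t}(g_1T_te^H)$, where the noise acts only on the pixels of $g_1$ and we keep only the terms of $H$ which meet them. As $T_{-t}$ is invertible and $T_te^H>0$, this forces $g_1=0$, a contradiction.

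*Case 2: $t\to0$.* For pixels $j$ with first coordinate $j_1\ge1$, put
$$a_j=t\|\Delta_0\Delta_jH\|,\qquad b_j=\|\Delta_{-j}g\|,\qquad\rho=\max_j\max(a_j,b_j)^{1/j_1}.$$
Both $a_j$ and $b_j$ are $O(t)$ and vanish for $|j|>L$, so $\rho\to0$. The limit of $H$ has range at least $\ell$. We may assume that the axes were numbered so that this range is attained in the first direction. Then $\rho\ge ct^{1/\ell}$.

Pass to a subsequence along which all the ratios $a_j/\rho^{j_1}$ and $b_j/\rho^{j_1}$ converge. Let $v$ be the largest $j$ for which the first limit is positive, with $v=0$ if there is none. Define $w$ in the same way from the second. They are not both zero. Put
$$i=-w,\qquad z=-w-v,\qquad k=v_1+w_1\in[1,2L].$$
We shall show that
$$\|\Delta_zJg\|\ge c\rho^k. \tag{5.2}$$
Since $\Delta_zx_0=0$ and $\rho^k\ge\rho^{2L}\ge ct^{2m}$, this is the desired contradiction.

The definitions, together with $g=x_0+O(t)$, give two estimates:

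(a) For every $j$, $\|\Delta_jg\|=O(\rho^{-j_1})$. Here $O$ may be replaced by $o$ if $j<i$.

(b) For $j_1>z_1$, $t\|\Delta_j\Delta_zH\|=O(\rho^{j_1+k})$. Here $O$ may be replaced by $o$ if $j>i$.

Apply $\Delta_z$ to (5.1). The terms with $z\in S$ contribute $\Delta_zg+O(t\rho^k)$, by (a). A term with $z\notin S$ contributes at most
$$Ct^{|A|-1}\sum_{j\in A}\|\Delta_jg\|\cdot t\|\Delta_j\Delta_zH\|.$$
If $j_1\le z_1$, the summand is $O(t\rho^k)$ by (a). Otherwise (a) and (b) show that it is $O(\rho^k)$, and that it is $o(\rho^k)$ unless $j=i$. Thus the term is $o(\rho^k)$ unless $A=\{i\}$.

If $v=0$, then $i=z$, and this exception cannot occur. So $\Delta_zJg=\Delta_zg+o(\rho^k)$, and (5.2) follows from the choice of $w$.

If $v\ne0$, then $z<i$ and $\Delta_zg=o(\rho^k)$. Summing the terms with $A=\{i\}$ gives
$$\Delta_zJg=-t\,r_i\,(\Delta_ig)\big(e^{\Delta_z\Delta_iH}-1\big)+o(\rho^k).$$
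Along a further subsequence, $\rho^{-w_1}\Delta_ig$ and $t\rho^{-v_1}\Delta_z\Delta_iH$ have nonzero limits. By (a), the first limit depends only on pixels at least $i$. By (b), the second depends only on pixels at most $i$. Both are odd in $x_i$, so their product is not identically zero. Since $r_i\ge c$ and $|e^y-1|\ge c|y|$ for bounded $y$, we obtain (5.2). $\square$

**Lemma 7.** *Let $M$ be a real function on $\{-1,1\}^W$ with sum $1$, and let $H,H'\in\Theta$. If $\delta(M,H)\le\eta$ and $\delta(T_tM,H')\le\eta$, then*
$$t^{2m-1}\le C\eta\qquad\text{and}\qquad\|H-H'\|\le C(t+\eta).$$

*Proof.* We may assume that $\eta$ is small. Note that $\|M\|\ge2^{-|W|}$. Start from a configuration maximizing $|M|$, and reverse pixels with $|i|\le2L$ one at a time. This shows that every pattern on $[-2L,2L]^d$ has an extension to $W$ at which $|M|\ge c\|M\|$.

Let $g=J_{-t,H'}x_0$. By (2.2) and the second hypothesis,
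$$T_t(x_0M)=x_0(\kappa-\sigma\tau_0)T_tM=g\,T_tM+O(t\eta).$$
The first hypothesis gives $\tau_AM=r_AM+O(\eta)$ for $A\subseteq[-L,L]^d$. Applying $T_{-t}$ and using (2.2) again, we find
$$x_0M=(J_{t,H}g)M+O(t\eta).$$
The function $J_{t,H}g$ depends only on $[-2L,2L]^d$. Hence $\|J_{t,H}g-x_0\|\le Ct\eta$, and Lemma 6 gives the first bound.

Finally, $T_tM=M+O(t\|M\|)$, so
$$\big(e^{\Delta_0H}-e^{\Delta_0H'}\big)M=O(\eta+t\|M\|).$$
The linear map $H\mapsto\Delta_0H$ is injective on $\mathscr I_L$, and the second bound follows. $\square$

*Proof of part (i) of the minimax theorem.* Let $(H,t_0)$ be the true parameters, $X$ the original image, and $\eta=\delta(T_{-t_0}M_\Lambda,H)$. We bound $\eta$ by conditional centering, as in Comets and Janžura (1998).

Fix $|i|\le2L$ and a pattern $\xi$ on $W$, and let $\xi^i$ be $\xi$ with pixel $i$ reversed. The value of $(\tau_i-r_i)T_{-t_0}M_\Lambda$ at $\xi$ is an average of uniformly bounded variables $V_a$, each a function of the noisy image on $a+W$. They satisfy
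$$\mathbb E(V_a\mid X)=\mathbf 1[X_{a+W}=\xi^i]-r_i(\xi)\mathbf 1[X_{a+W}=\xi].$$
The right side has mean zero given the colors of $X$ off the pixel $a+i$. If $a+W$ and $b+W$ are disjoint, then $V_a$ and $V_b$ are independent given $X$, and so $\mathbb E V_aV_b=0$. Thus $\mathbb E\eta^2\le C/n$ for every Markov random field in the model.

Let $(H_*,t_*)$ minimize (2.3). Its residual is also at most $\eta$. Apply Lemma 7 with $t=|t_*-t_0|$ and $M=T_{-\max(t_*,t_0)}M_\Lambda$. We obtain
$$|t_*-t_0|+\|H_*-H\|\le C\big(\eta^{1/(2m-1)}+\eta\big).$$
Jensen's inequality completes the proof. $\square$

## 6. An example in one dimension

Take the Ising chain $H_0=\theta\sum x_ix_{i+1}$, with $\theta\ne0$, and allow all interactions of range at most two near it. Here $m=2$ and $\varphi=\pi/4$. Modulo constants,
$$R=\sum_ie^{\Delta_iH_0}=-\sinh4\theta\sum_ix_ix_{i+1}+\sinh^22\theta\sum_ix_ix_{i+2}.$$
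The construction gives
$$H(t)=H_0-\tfrac t2R,\qquad H'(t)=H_0+\tfrac t2R.$$
In this case the cancellation can be checked directly: it is the midpoint rule for (3.7), whose error is $O(t^3)$. Suppose that the first chain is observed with noise time $t_0+t$ and the second with noise time $t_0$. By (4.1), at least of order $t^{-6}$ pixels are needed to tell them apart. If range three is allowed, the pair from Section 3 requires order $t^{-10}$.

In particular, the simple root hypothesis of Barsky and Gandolfi (1995) cannot hold throughout this family, on any finite window. Let $M_H$ denote the pattern probabilities for $H$, and let $Q$ be a polynomial vanishing on all of them. By (4.1) and Pinsker's inequality,
$$Q(T_tM_{H(t)})-Q(M_{H(t)})=O(t^3).$$
Dividing by $t$ and letting $t\to0$ shows that $Q(T_tM_{H_0})$ has zero derivative at $t=0$.

Our lower bound concerns uniform accuracy, and does not exclude faster convergence at a fixed parameter. We have not determined the exact rate when $\ell$ does not divide $L$. Nor have we proved the lower bound around interactions outside Dobrushin's regime when $d\ge2$. The contact theorem still holds there, but the two interactions might select different phases.
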